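\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Universal Approximation for an ODENet and a ResNet:\\
How Often Must the Activation Switch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
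Aizawa, Kimura and Matsui proved a universal approximation property (UAP) for an ODENet and a ResNet of width $n+m$, where $n$ and $m$ are the input and output dimensions. The hidden state follows affine dynamics with coefficients $\beta,\gamma$, and the output accumulates activations with weights $\alpha$. We prove lower bounds on the hidden dynamics that hold however large $\alpha$ is. Let $n\ge2$. For ReLU, and for every piecewise polynomial activation, no fixed integrable $\beta,\gamma$ give the UAP, even for convergence in measure. The UAP returns with one more hidden coordinate, with a barely non-integrable $\gamma$, or with a non-polynomial analytic activation. Next, we consider ReLU ResNets of depth $L$, with all parameters trained and unbounded, whose activation switches on or off at most $\kappa$ times on average over the inputs. Their worst-case error on the $s$-H\"older class is $\max\{L^{-s/n},\kappa^{-s/(n-1)}\}$ up to a power of $\log L$ for $s<(n+3)/2$, and the lower bound holds for every $s$. Consequently, Euler discretizations with bounded $\beta,\gamma$ need a depth exponential in a power of the inverse accuracy.
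\end{abstract}

\section{Introduction}

A deep neural network transforms its input through a long sequence of layers. In a residual network, or ResNet \cite{He}, each layer adds a correction to the current state,
\[
x^{(l)}=x^{(l-1)}+hf^{(l)}(x^{(l-1)}),\qquad l=1,\dots,L.
\]
This is an Euler scheme with step $h$, and its continuous counterpart $x'=f(t,x)$ is called an ODENet \cite{Chen}. A family of networks has the universal approximation property (UAP) if it can approximate every continuous function on a compact set. The UAP is known for shallow wide networks \cite{Leshno} and for deep narrow networks \cite{KL}. Aizawa, Kimura and Matsui \cite{AKM} proved it for the system
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
x'(t)&=\beta(t)x(t)+\gamma(t),\\
y'(t)&=\alpha(t)\odot\boldsymbol{\sigma}(Ax(t)),
\end{aligned}\right.\qquad 0<t\le T,
\end{equation}
with input $x(0)\in\R^n$, with $y(0)=0$, and with output $y(T)\in\R^m$. They call it the $(\alpha,\beta,\gamma)$-type ODENet, and they also treat the corresponding ResNet. Here $A$ is a fixed matrix of rank $m\le n$, the symbol $\odot$ is the componentwise product, and $\boldsymbol\sigma$ applies an activation function $\sigma$ to each component.

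Each output of \eqref{eq:ode} is an integral of neurons $\sigma(c(t)\cdot\xi+d(t))$ along a curve $(c(t),d(t))$. The proof in \cite{AKM} takes a shallow network that approximates the target, and it chooses $\beta$ and $\gamma$ so that this curve visits its neurons in turn. The curve therefore depends on the target, and there is no control on its length. Yet even a short curve carries infinitely many neurons, and $\alpha$ is an arbitrary function. One may ask whether a single curve serves all targets, so that only $\alpha$ has to be trained. Learning would then be a linear least-squares problem. One may also ask whether a long curve can be traded for more layers and larger output weights.

We show that for ReLU and $n\ge2$ the first improvement is impossible, and that the second gains at most a power of $\log L$. Both results are governed by the number of times that the activation switches on or off while an input passes through the network.

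Let us compare this with earlier work; see also Table~\ref{tab}. Kimura, Matsui and Mizuno \cite{KMM} approximate general flows by a related ODENet, again training all coefficients. Cuchiero, Larsson and Teichmann \cite{CLT} show that a few trained controls suffice to interpolate finite data. Cheng, Li, Lin and Shen \cite{CLLS} study the time that flows with bounded weights need to reach a target. In our lower bounds the output weights are unrestricted.

The closest result to our first theorem is due to Vitushkin and Henkin \cite{VH}. For fixed continuous $p_j$ and continuously differentiable $v_j$ of two variables, the sums $\sum_{j=1}^kp_j\,\phi_j(v_j)$ are nowhere dense among the continuous functions. For smooth $\beta,\gamma$, a domain with interior points and the uniform norm, Sard's theorem reduces our non-density statement to theirs. The Vitushkin--Henkin theorem is false for Lipschitz $v_j$, by Fridman's form of Kolmogorov's superposition theorem \cite{Fridman}. We show that there is no such escape for \eqref{eq:ode}: the obstruction persists down to $\beta,\gamma\in L^1$, and no further.

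The closest result to our second theorem is Maiorov's rate $k^{-s/(n-1)}$ for approximating functions of smoothness $s$ by sums of $k$ ridge functions \cite{Maiorov}; see \cite{GSSV} for a recent general form. A sum of $k$ piecewise linear ridge functions is a ResNet with at most $2k$ switches. However, a ResNet with few switches may use a new direction in every layer, so that Maiorov's theorem only gives a bound in terms of $L$. For $L$ ReLU neurons and $s<(n+3)/2$, Yang and Zhou \cite{YZ}, using a theorem of Siegel \cite{Siegel}, obtained the rate $L^{-s/n}$, which is optimal up to logarithms. We are not aware of an earlier lower bound in terms of the number of switches along the depth.

\begin{table}[ht]
\centering\small
\caption{Approximation results for $n\ge2$. The last two rates are for $s<(n+3)/2$, up to logarithms.}\label{tab}
\begin{tabular}{lllll}
Model & Activation & Trained & Result & Reference\\ \hline
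ODENet, width $n+m$ & ReLU, $\tanh$, etc. & $\alpha,\beta,\gamma$ & UAP & \cite{AKM}\\
ODENet, width $n+m$ & piecewise polyn. & $\alpha$ & no UAP & Thm.~\ref{thm:ode}\\
ODENet, width $n+m$ & $\tanh$, etc. & $\alpha$ & UAP & Prop.~\ref{prop:analytic}\\
ODENet, width $n+m+1$ & ReLU & $\alpha$ & UAP & Prop.~\ref{prop:extra}\\ \hline
$k$ ridge functions & arbitrary & all & $k^{-s/(n-1)}$ & \cite{Maiorov,GSSV}\\
$L$ neurons & ReLU & all & $L^{-s/n}$ & \cite{YZ}\\
Depth $L$, $\kappa$ switches & ReLU & all & $L^{-s/n}+\kappa^{-s/(n-1)}$ & Thm.~\ref{thm:res}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:main} states and proves the two main theorems. Section~\ref{sec:ex} gives examples showing that the hypotheses of the first are sharp. Section~\ref{sec:concl} records what remains open.

\section{Lower Bounds for $(\alpha,\beta,\gamma)$-type ODENet and $(\alpha,\beta,\gamma)$-type ResNet}\label{sec:main}

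\subsection{Definition of the activation functions and the target class}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the Frobenius norm, and $\vol$ for Lebesgue measure. The closed unit ball of $\R^n$ is $B$. The letter $C$ denotes a positive constant that may change from line to line.

\begin{definition}[Piecewise polynomial activation]
A continuous function $\sigma:\R\to\R$ is \emph{piecewise polynomial} if
\[
\sigma(u)=\pi_0(u)+\sum_{i\ge1}\pi_i(u)\one_{\{u>b_i\}}
\]
for finitely many knots $b_i\in\R$ and polynomials $\pi_i$. We denote by $r$ a bound for their degrees.
\end{definition}

Examples are the ReLU $\max(u,0)$, its powers, the leaky ReLU and the hard tanh.

For $s=k+\vartheta$ with $k\ge0$ an integer and $0<\vartheta\le1$, consider the functions on $\R^n$ whose partial derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ have $\vartheta$-H\"older constant at most $1$. Their restrictions to $B$ form the H\"older class $\cH^s$.

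\subsection{Main Theorem for $(\alpha,\beta,\gamma)$-type ODENet}

To locate the threshold in the width, we allow extra hidden coordinates.

\begin{definition}[ODENet with frozen hidden dynamics]
Let $N\ge n$ and $A\in\R^{m\times N}$, and fix $\beta\in L^1(0,T;\R^{N\times N})$ and $\gamma\in L^1(0,T;\R^N)$. We solve \eqref{eq:ode} with $x(0)=(\xi,0)\in\R^n\times\R^{N-n}$ and $y(0)=0$. The width is $N+m$, and the model of \cite{AKM} has $N=n$. For a compact set $D\subset\R^n$, put
\[
S_{\beta,\gamma}(D):=\{[\xi\mapsto y(T)]\in C(D;\R^m)\mid\alpha\in L^1(0,T;\R^m)\}.
\]
Each row $a^\top$ of $A$ has a pre-activation
\[
z(t,\xi):=a\cdot x(t)=c(t)\cdot\xi+d(t),
\]
where $c$ and $d$ are absolutely continuous. An input $\xi$ \emph{switches} this row \emph{finitely often} if, for every knot $b_i$, the set
\[
O_i(\xi):=\{t\in[0,T]\mid z(t,\xi)>b_i\}
\]
has finitely many connected components. Otherwise it switches the row infinitely often.
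\end{definition}

The number of components is a Borel function of $\xi$. Indeed, it is at least $k$ exactly when there are rational times $t_1<\dots<t_k$ with $z(t_j,\xi)>b_i$ for $j\le k$ and $\min_{[t_j,t_{j+1}]}z(\cdot,\xi)\le b_i$ for $j<k$.

We call $S_{\beta,\gamma}(D)$ \emph{dense in measure} if every $F\in C(D;\R^m)$ is a limit in measure of its elements.

\begin{theorem}[No UAP with frozen hidden dynamics]\label{thm:ode}
Let $n\ge2$, let $\sigma$ be piecewise polynomial, and let $D\subset\R^n$ be compact with $\vol D>0$. Let $A$ be arbitrary and let $\beta,\gamma$ be integrable.
\begin{enumerate}[(i)]
\item For any $N\ge n$, if $S_{\beta,\gamma}(D)$ is dense in measure, then almost every $\xi\in D$ switches every row infinitely often.
\item If $N=n$, then $S_{\beta,\gamma}(D)$ is not dense in measure. In particular, it is dense neither in $C(D;\R^m)$ nor in any $L^p(D;\R^m)$.
\end{enumerate}
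\end{theorem}

\begin{remark}
Together with Proposition~\ref{prop:extra}, this shows that for $n\ge2$ the least width at which a ReLU network \eqref{eq:ode} can have the UAP with only $\alpha$ trained is exactly $n+m+1$.
\end{remark}

\subsection{Main Theorem for $(\alpha,\beta,\gamma)$-type ResNet}

We now let all parameters depend on the target, and we count the switches. In this subsection $\sigma$ is the ReLU, $m=1$, and $A=a^\top$ with $0\ne a\in\R^n$.

\begin{definition}[ResNet and its switching number]
The $(\alpha,\beta,\gamma)$-type ResNet of depth $L$ \cite{AKM} is the map $H=[\xi\mapsto y^{(L)}]$ given by $x^{(0)}=\xi$, $y^{(0)}=0$ and
\begin{equation}\label{eq:res}
\left\{\begin{aligned}
x^{(l)}&=x^{(l-1)}+\beta^{(l)}x^{(l-1)}+\gamma^{(l)},\\
y^{(l)}&=y^{(l-1)}+\alpha^{(l)}\sigma(a\cdot x^{(l)}),
\end{aligned}\right.\qquad l=1,\dots,L.
\end{equation}
Write $z^{(l)}(\xi):=a\cdot x^{(l)}=c^{(l)}\cdot\xi+d^{(l)}$. The \emph{switching number} of the network is
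\[
\frac1{\vol B}\int_B\ \sum_{l=1}^{L-1}\bigl|\one_{\{z^{(l+1)}(\xi)>0\}}-\one_{\{z^{(l)}(\xi)>0\}}\bigr|\,d\xi .
\]
Let $S_{\rm res}(L,\kappa)$ be the set of maps given by networks with depth at most $L$ and switching number at most $\kappa$. No bound is placed on any parameter. Put
\[
E_s(L,\kappa):=\sup_{F\in\cH^s}\ \inf_{H\in S_{\rm res}(L,\kappa)}\|F-H\|_{C(B)}.
\]
\end{definition}

\begin{theorem}[Accuracy in terms of depth and switches]\label{thm:res}
Let $n\ge2$ and $s>0$. There is $C=C(n,s)$ such that the following hold for all $L\ge2$ and $\kappa\ge1$.
\begin{enumerate}[(i)]
\item $E_s(L,\kappa)\ge C^{-1}(\log L)^{-sn/(n-1)}\max\{L^{-s/n},\kappa^{-s/(n-1)}\}$.
\item If $s<(n+3)/2$, then $E_s(L,\kappa)\le C\max\{L^{-s/n},\kappa^{-s/(n-1)}\}$.
\item For every $s$, if $L\ge C\kappa^C$, then $E_s(L,\kappa)\le C\kappa^{-s/(n-1)}$. Here $\beta^{(l)}$ and $\gamma^{(l)}$ can be chosen independently of the target.
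\end{enumerate}
\end{theorem}

The main assertion is the dependence on $\kappa$ in (i). Up to logarithms, at polynomial depth, $\varepsilon^{-(n-1)/s}$ switches are necessary and sufficient for accuracy $\varepsilon$, whether or not the hidden dynamics are trained. For $s<(n+3)/2$, layers beyond the first $\kappa^{n/(n-1)}$ bring at most a logarithmic gain.

\begin{corollary}\label{cor:euler}
Let $n\ge2$ and $\Gamma>0$. Consider ResNets \eqref{eq:res} of depth at most $L$, where $L\ge2$, with arbitrary $\alpha^{(l)}$ and with
\begin{equation}\label{eq:budget}
\max_l\|\beta^{(l)}\|\le\tfrac12,\qquad\sum_l\bigl(\|\beta^{(l)}\|+|\gamma^{(l)}|\bigr)\le\Gamma .
\end{equation}
If they approximate every $F\in\cH^s$ uniformly within $\varepsilon$, then
\[
L\ge\exp\bigl(C^{-1}\varepsilon^{-(n-1)/(ns)}\bigr),\qquad C=C(n,s,\Gamma).
\]
\end{corollary}

\begin{remark}
Condition \eqref{eq:budget} holds for fine Euler discretizations of \eqref{eq:ode} when $T$ is fixed and $\beta,\gamma$ range over a bounded set. Without \eqref{eq:budget}, the depth $C\varepsilon^{-n/s}$ suffices for $s<(n+3)/2$.
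\end{remark}

\subsection{Some lemmas}

The first two lemmas are used for Theorem~\ref{thm:ode}.

\begin{lemma}\label{lem:finite}
If $N=n$, then almost every $\xi\in\R^n$ switches each row finitely often.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise $c(t)=P(t)^\top a\ne0$ for all $t$, because the fundamental matrix $P(t)$ of $x'=\beta x$ is invertible. Cover $[0,T]$ by finitely many closed intervals, on each of which some coordinate $c_j$ has no zero. Fix such an interval, a knot $b_i$, and all coordinates of $\xi$ except $\xi_j$. The equation $z(t,\xi)=b_i$ becomes $\xi_j=g(t)$ with $g$ absolutely continuous. By Banach's indicatrix formula,
\[
\int_\R\#g^{-1}(u)\,du=\int|g'(t)|\,dt<\infty,
\]
so it has finitely many solutions for almost every $\xi_j$. Fubini's theorem completes the proof.
\end{proof}

The next lemma replaces the Vitushkin--Henkin theorem and needs no differentiability. The use of compactness to show that a sum of function spaces is closed is familiar from additive models in statistics \cite{BF}.

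\begin{lemma}\label{lem:super}
Let $K\subset\R^2$ be a bounded Borel set of positive area. Let $k\ge1$, and let $v_0,\dots,v_k:K\to[-R,R]$ be Borel functions such that
\begin{equation}\label{eq:joint}
\vol\{\xi\in K\mid(v_i(\xi),v_j(\xi))\in Y\}\le C_0\vol Y
\end{equation}
for all $i\ne j$ and all Borel sets $Y\subset\R^2$. Then there is a Borel set $K'\subset K$ of positive area such that the functions
\begin{equation}\label{eq:super}
\sum_{j=1}^k\sum_{\nu=0}^rv_0^\nu\,\phi_{j\nu}(v_j),\qquad\phi_{j\nu}\text{ bounded and Borel},
\end{equation}
are not dense in $L^2(K')$.
\end{lemma}

\begin{proof}
By the density of a map on a set we mean the density of the image of area measure on that set. By \eqref{eq:joint}, each pair $(v_i,v_j)$ with $i\ne j$, and hence each $v_j$, has a bounded density on every Borel subset of $K$.

Fix $0<\eta<\vol K/(2R(k+1))$. Starting from $K$, visit the indices $j=0,\dots,k$ cyclically and infinitely often. At each visit let $\varrho$ be the density of $v_j$ on the current set, and delete the points where $0<\varrho(v_j)<\eta$. This removes an area of at most $\eta\vol\{0<\varrho<\eta\}$, and the density of $v_j$ on the new set vanishes on $\{0<\varrho<\eta\}$. Densities only decrease, so the sets $\{0<\varrho<\eta\}\subset[-R,R]$ arising at different visits to $j$ are disjoint up to null sets. The total area removed is thus at most $2R(k+1)\eta$, and the remaining set $K'$ has positive area. By monotone convergence, the density of $v_j$ on $K'$ is almost everywhere either $0$ or at least $\eta$. Let $Y_j$ be the set where it is at least $\eta$; it has positive length.

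Define bounded operators into $L^2(K')$ by
\[
U_0\phi:=\phi(v_0)\ \text{ on }L^2(Y_0),\qquad
U_j\phi:=\sum_{\nu=0}^rv_0^\nu\phi_\nu(v_j)\ \text{ on }L^2(Y_j;\R^{r+1})\quad(j\ge1).
\]
Each $U_j$ is bounded below. This is clear for $j=0$. For $j\ge1$, let $\varrho(v,u)\le C_0$ be the density of $(v_j,v_0)$ on $K'$, so that $\int\varrho(v,u)\,du\ge\eta$ for almost every $v\in Y_j$. By the Remez inequality there is $\epsilon>0$ such that every polynomial $p$ of degree at most $r$ with a unit coefficient vector satisfies $|p|\ge\epsilon$ on $[-R,R]$ outside a set of length $\eta/(2C_0)$. Hence
\[
\|U_j\phi\|^2=\int_{Y_j}\int\Bigl|\sum_\nu\phi_\nu(v)u^\nu\Bigr|^2\varrho(v,u)\,du\,dv\ge\frac{\epsilon^2\eta}2\|\phi\|^2 .
\]

For $i\ne j$, the operator $U_i^*U_j$ is an integral operator. The entries of its kernel are the densities of the images under $(v_i,v_j)$ of the measures $v_0^\nu\one_{K'}\,d\xi$, $\nu\le2r$. They are bounded by \eqref{eq:joint}, so $U_i^*U_j$ is compact.

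Let $U(\phi_1,\dots,\phi_k):=\sum_{j\ge1}U_j\phi_j$. Its range contains all functions \eqref{eq:super}. The operator $U^*U$ is an invertible block diagonal operator plus a compact one. It is therefore Fredholm, and $U$ has closed range. If this range were dense, $U$ would be onto and $U^*$ would be bounded below. Then $U^*U_0$ would be both compact and bounded below on the infinite-dimensional space $L^2(Y_0)$, which is impossible.
\end{proof}

The remaining lemmas are used for Theorem~\ref{thm:res}, and their constants depend only on $n$. For $\zeta=(w,b)\in\R^{n+1}$, put $\ell_\zeta(\xi):=w\cdot\xi-b$ and $h_\zeta:=\one_{\{\ell_\zeta>0\}}$. Let
\[
Z:=\Sph\times\R,\qquad\rho:=1/(24\sqrt n),
\]
where $Z$ carries the Euclidean distance of $\R^{n+1}$. Since $\max(u,0)=(u+|u|)/2$, the output of a ResNet \eqref{eq:res} has the form
\begin{equation}\label{eq:abs}
H=\text{(affine function)}+\sum_l\lambda_l|\ell_{\zeta_l}|,\qquad\zeta_l\in Z,
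\end{equation}
with at most $L$ terms. Here $l$ runs over the layers with $c^{(l)}\ne0$, and $\zeta_l=(c^{(l)},-d^{(l)})/|c^{(l)}|$.

The weights of a ReLU network are not controlled by its uniform norm; see \cite{BEG,JK}. However, their sums against Lipschitz functions are, with no assumption on the distances between the neurons. We call $\chi:Z\to\R$ \emph{admissible} if it is even, is Lipschitz, and vanishes for $|b|\ge2\rho$.

\begin{lemma}\label{lem:apriori}
If $H$ has the form \eqref{eq:abs} with at most $L$ terms and $\chi$ is admissible, then
\[
\Bigl|\sum_l\lambda_l\chi(\zeta_l)\Bigr|\le CL^3\Lip(\chi)\|H\|_{C(B)} .
\]
\end{lemma}

\begin{proof}
Merging terms changes neither side, so we may assume that
\[
\Delta_{lk}:=\min\{|\zeta_l-\zeta_k|,|\zeta_l+\zeta_k|\}>0\qquad(l\ne k).
\]
Note that $\sup|\chi|\le2\rho\Lip(\chi)$. Using an even Lipschitz partition of unity on $\Sph$, we may also assume that $\chi(w,b)=0$ unless $|w\cdot\be|\ge1/(2\sqrt n)$, for one coordinate vector $\be$. Normalize $\Lip(\chi)=1$. Then $\tilde\chi:=\chi/(2|w\cdot\be|)$, extended by zero, is even and satisfies $\sup|\tilde\chi|+\Lip(\tilde\chi)\le C$. Call $l$ \emph{active} if $\chi(\zeta_l)\ne0$.

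Choose $\xi^0$ uniformly at random in the ball of radius $\rho$ in $\be^\perp$. If $w_l\cdot\be\ne0$, the line $\xi^0+t\be$ meets $\{\ell_{\zeta_l}=0\}$ at a single parameter $t_l$. For active $l$ we have $|t_l|\le3\rho\cdot2\sqrt n=1/4$.

Let $l$ be active, let $k\ne l$, and put $\theta:=(w_k\cdot\be)/(w_l\cdot\be)$. Then
\[
\ell_{\zeta_k}(\xi^0+t_l\be)=\ell_{\zeta_k-\theta\zeta_l}(\xi^0).
\]
Since $w_k-\theta w_l\perp\be$, this is an affine function of $\xi^0\in\be^\perp$ whose coefficient vector has norm $\Delta:=|\zeta_k-\theta\zeta_l|$. The probability that its absolute value is at most $\eta\Delta$ is therefore at most $C\eta$. Moreover $\bigl||\theta|-1\bigr|\le|w_k-\theta w_l|\le\Delta$ and $|\zeta_l|\le2$, so $\Delta_{lk}\le3\Delta$. By a union bound over at most $L^2$ pairs, we can fix $\xi^0$ so that
\begin{equation}\label{eq:sep}
|t_l-t_k|\ge|\ell_{\zeta_k}(\xi^0+t_l\be)|\ge\frac{\Delta_{lk}}{CL^2}
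\end{equation}
whenever $l$ is active, $k\ne l$, and $t_k$ is defined.

Let $\phi$ be the continuous piecewise linear function that vanishes outside $(-1/2,1/2)$ and interpolates the values $\tilde\chi(\zeta_l)$ at those $t_l$ which lie in this interval. It is well defined by \eqref{eq:sep}. Since $|\tilde\chi(\zeta_l)-\tilde\chi(\zeta_k)|\le C\Delta_{lk}$ and the active nodes lie in $[-1/4,1/4]$, all its slopes are at most $CL^2$ in absolute value. Thus $\phi''$ is a measure on $[-1/2,1/2]$ of total variation at most $CL^3$.

The function $f(t):=H(\xi^0+t\be)$ satisfies $f''=\sum_l2\lambda_l|w_l\cdot\be|\,\delta_{t_l}$, and $|f|\le\|H\|_{C(B)}$ on $[-1/2,1/2]$. Integrating by parts twice gives
\[
\Bigl|\sum_l\lambda_l\chi(\zeta_l)\Bigr|=|\langle f'',\phi\rangle|=|\langle\phi'',f\rangle|\le CL^3\|H\|_{C(B)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:power}
Some power of $L$ is necessary. In the identity $(\xi_1+\xi_2)^2+(\xi_1-\xi_2)^2-2\xi_1^2-2\xi_2^2=0$, replace each square by its piecewise linear interpolant with about $L/4$ equally spaced knots. Then $\|H\|_{C(B)}=O(L^{-2})$. But $\sum\lambda_l\chi(\zeta_l)$ has a nonzero limit for a suitable $\chi$ supported near one of the four directions.
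\end{remark}

Part (ii) of the next lemma is a standard travelling salesman estimate; compare the paths with low crossing number of Chazelle and Welzl \cite{CW}.

\begin{lemma}\label{lem:path}
\begin{enumerate}[(i)]
\item Suppose that a ResNet has switching number at most $\kappa$, and let $0<\delta\le1\le\kappa$. Then its points $\zeta_l$ with $|b_l|\le1/2$ are covered by at most $C\kappa/\delta$ balls of radius $\delta$.
\item Any $L$ points of $Z$ can be ordered so that $\sum_l\|h_{\zeta_{l+1}}-h_{\zeta_l}\|_{L^1(B)}\le CL^{1-1/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry, $\int_Bh_\zeta\,d\xi=V(b)$ and $\int_B\xi h_\zeta\,d\xi=W(b)w$. On $[-1/2,1/2]$ the functions $V$ and $W$ are smooth, with $V'<0$ and $W>0$. Hence $\zeta$ is a Lipschitz function of these two integrals, and
\[
|\zeta-\zeta'|\le C\|h_\zeta-h_{\zeta'}\|_{L^1(B)}\qquad(|b|,|b'|\le1/2).
\]
By the triangle inequality in $L^1(B)$, the points in question, taken in the order of their layers, form a polygon of length at most $C\kappa$. This gives the covering.

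(ii) Moving $b$ to the nearest point of $[-1,1]$ does not change $h_\zeta$ in $L^1(B)$. The map $\zeta\mapsto h_\zeta\in L^1(B)$ is Lipschitz on the compact $n$-dimensional manifold $\Sph\times[-1,1]$. So among any $k\ge2$ of these functions, two are within $Ck^{-1/n}$ of each other. Remove one of the two, order the rest by induction, and insert it immediately after its partner. The sum grows by at most $2Ck^{-1/n}$. Summing over $k\le L$ proves the claim.
\end{proof}

Fix $\varphi\in C_c^\infty(\R^n)$ with $\varphi=1$ for $|\xi|\le1/4$ and $\varphi=0$ for $|\xi|\ge1/2$. The last lemma says that, at resolution $1/M$, a network with $\kappa$ switches has only about $\kappa M$ degrees of freedom.

\begin{lemma}\label{lem:linear}
Let $M\ge M_0(n)$ and $q\ge1$ be integers. There exist disjoint balls in $B$ of radius $1/M$ with centers $\xi_1,\dots,\xi_J$, where $J\ge M^n/C$, a linear map $\cT:C(B)\to\R^J$, and at most $CM^n$ subspaces $V_i\subset\R^J$ of dimension at most $Cq^n$, with the following properties.
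\begin{enumerate}[(i)]
\item $|\cT F|_\infty\le2\|F\|_{C(B)}$, and $\cT$ maps $\varphi(M(\cdot-\xi_j))$ to the $j$-th coordinate vector.
\item For every $\kappa\ge1$ and $H\in S_{\rm res}(L,\kappa)$, the vector $\cT H$ lies within $CL^3qMe^{-q}\|H\|_{C(B)}$, in the maximum norm, of a sum of at most $C\min\{L,\kappa M\}$ of the spaces $V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the balls inside $\{|\xi|\le\rho/2\}$. Let $\psi$ be the convolution of $q+1$ copies of a standard mollifier of radius $1/(4(q+1))$. It is a smooth probability density supported in $\{|\xi|\le1/4\}$. Putting each derivative on a different factor shows that its derivatives of order $k\le q+1$ in unit directions have $L^1$ norm at most $(Cq)^k$. With a unit vector $\be$, put
\[
\Psi:=\psi-\tfrac12\psi(\cdot-\tfrac34\be)-\tfrac12\psi(\cdot+\tfrac34\be),\qquad
\Psi_j:=M^n\Psi(M(\cdot-\xi_j)),\qquad(\cT F)_j:=\int F\Psi_j\,d\xi .
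\]
Then (i) holds, and $\cT$ annihilates affine functions.

The map $g(\zeta):=\cT|\ell_\zeta|$ from $\R^{n+1}$ to $\R^J$ is even, and it vanishes for $|b|\ge\rho|w|/2$. For $w\ne0$ and unit vectors $u_1,\dots,u_k\in\R^{n+1}$,
\[
\partial_{u_1}\cdots\partial_{u_k}g_j(\zeta)=\int|\ell_\zeta|\,\bigl(-|w|^{-2}w\cdot\nabla_\xi\bigr)^k\bigl(\ell_{u_1}\cdots\ell_{u_k}\Psi_j\bigr)\,d\xi .
\]
Indeed, integration by parts gives this formula when the absolute value is replaced by a smooth function, and it passes to locally uniform limits. By the Leibniz rule,
\begin{equation}\label{eq:deriv}
|\partial_{u_1}\cdots\partial_{u_k}g(\zeta)|_\infty\le(C_1qM)^k\qquad(1\le k\le q+1,\quad\tfrac12\le|w|\le2).
\end{equation}
Put $\delta:=1/(2e^2C_1M)$. Enlarging $C_1$, we may assume $2\delta\le\rho$.

Let $\{\omega_i\}$ be a maximal $\delta$-separated subset of $Z$. Dividing the functions $\max\{2\delta-|\zeta-\omega_i|,0\}$ by their sum, we obtain a partition of unity $\{\theta_i\}$ on $Z$ with bounded overlap and $\Lip(\theta_i)\le CM$. Let $G_i$ be the Taylor polynomial of $g$ of degree $q$ at $\omega_i$. By \eqref{eq:deriv} and $k!\ge(k/e)^k$, we have
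\begin{equation}\label{eq:taylor}
|g-G_i|_\infty\le e^{-q},\qquad|\partial_u(g-G_i)|_\infty\le C_1qMe^{-q}\quad(|u|=1)
\end{equation}
on the ball of radius $2\delta$ about $\omega_i$ in $\R^{n+1}$.

We have $G_i=0$ if the last coordinate of $\omega_i$ is at least $\rho$ in absolute value, so at most $CM^n$ of the $G_i$ are nonzero. For these, let $V_i$ be the linear span of $G_i(Z)$. The relation $|w|^2=1$ shows that the polynomials of degree at most $q$ restrict to a space of dimension at most $Cq^n$ on $Z$. Hence $\dim V_i\le Cq^n$.

Put $G:=\sum_i\theta_iG_i$ and $\tilde g(\zeta):=(G(\zeta)+G(-\zeta))/2$ on $Z$. By \eqref{eq:taylor}, every component of $g-\tilde g$ is admissible, with Lipschitz constant at most $CqMe^{-q}$. For $H$ as in \eqref{eq:abs} we have $\cT H=\sum_l\lambda_lg(\zeta_l)$, so Lemma~\ref{lem:apriori} gives
\[
\Bigl|\cT H-\sum_l\lambda_l\tilde g(\zeta_l)\Bigr|_\infty\le CL^3qMe^{-q}\|H\|_{C(B)}.
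\]
The vector $\sum_l\lambda_l\tilde g(\zeta_l)$ belongs to the sum of those $V_i$ for which $\omega_i$ is within $2\delta$ of some $\pm\zeta_l$. Only points with $|b_l|\le2\rho$ occur here. There are at most $CL$ such indices $i$, and also at most $C\kappa M$ by Lemma~\ref{lem:path}(i).
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:ode}}

\begin{proof}
Part (ii) follows from part (i) and Lemma~\ref{lem:finite}. To prove (i), fix a row and let $S$ be the space of its outputs
\[
H(\xi)=\int_0^T\alpha(t)\sigma(z(t,\xi))\,dt,\qquad\alpha\in L^1(0,T).
\]
Suppose that $S$ is dense in measure, and that the inputs in $D$ which switch this row finitely often have positive measure.

\emph{Step 1: reduction to the plane.}
For each member of a countable dense subset of $C(D)$, choose a sequence in $S$ that converges to it almost everywhere. Egorov's theorem, applied with summable losses of measure, gives a compact set $K$ of positive measure on which all these sequences converge uniformly and whose points switch finitely often. Then $S$ is dense in $C(K)$. By Fubini's theorem we can fix $\xi_3,\dots,\xi_n$ so that the corresponding section of $K$ has positive area. Absorbing these coordinates into $d(t)$, we may assume $n=2$. It follows that
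\begin{equation}\label{eq:hered}
S\text{ is dense in }L^2(K')\text{ for every Borel set }K'\subset K.
\end{equation}
Below, to \emph{shrink} $K$ means to replace it by a Borel subset of positive area. This preserves \eqref{eq:hered}, and our choices will not depend on $\alpha$.

\emph{Step 2: the switching times.}
There are only countably many finite lists of rational times. We can therefore shrink $K$ so that, for each $i$, one fixed list has exactly one point in each component of $O_i(\xi)$, and no other points, for all $\xi\in K$. The component that contains the listed time $t^*$ has the endpoints
\[
\max\bigl(\{0\}\cup\{t\le t^*\mid z(t,\xi)=b_i\}\bigr),\qquad
\min\bigl(\{T\}\cup\{t\ge t^*\mid z(t,\xi)=b_i\}\bigr).
\]
These are semicontinuous, and hence Borel, functions of $\xi$.

Suppose that an endpoint $\tau\in(0,T)$ satisfies $c(\tau)=0$. Then $d(\tau)=b_i$. The adjacent component of $O_i(\xi)$ lies in the relatively open set $\{t\mid(c(t),d(t))\ne(0,b_i)\}$, so $\tau$ is an endpoint of a component of that set. There are only countably many such times. After shrinking $K$, each endpoint function is therefore either constant, or takes all its values in $\{t\in(0,T)\mid c(t)\ne0\}$. Let $\tau_1,\dots,\tau_J$ be those of the second kind, with knots $b_{i_1},\dots,b_{i_J}$.

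The function $\Phi_i(t,\xi):=\int_0^t\alpha(t')\pi_i(z(t',\xi))\,dt'$ is a polynomial in $\xi$ of degree at most $r$, with coefficients continuous in $t$. Integrating over the components of the sets $O_i(\xi)$ gives
\begin{equation}\label{eq:rep}
H(\xi)=\Pi(\xi)+\sum_{j=1}^J\pm\Phi_{i_j}(\tau_j(\xi),\xi)\qquad(\xi\in K),
\end{equation}
where the signs are fixed and $\Pi$ is a polynomial of degree at most $r$. By \eqref{eq:hered}, $J\ge1$.

Let $\Lambda_j(\xi)$ be the line $\{\xi'\mid z(\tau_j(\xi),\xi')=b_{i_j}\}$, which passes through $\xi$. We claim that, for $\xi,\xi'\in K$,
\begin{equation}\label{eq:line}
\Lambda_j(\xi)=\Lambda_j(\xi')\iff\tau_j(\xi)=\tau_j(\xi').
\end{equation}
One implication is obvious. For the other, suppose that $\tau_j$ is a left endpoint. Then $\xi'\in\Lambda_j(\xi)$ implies $\tau_j(\xi')\ge\tau_j(\xi)$ by maximality, and the reverse inequality follows by symmetry. Right endpoints are treated in the same way.

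\emph{Step 3: reduction to Lemma \ref{lem:super}.}
Shrink $K$ so that any two of the maps $\Lambda_j$ either agree everywhere on $K$ or differ everywhere on $K$. Number them so that $\Lambda_1,\dots,\Lambda_k$ are the distinct ones. By Lusin's theorem we may also assume that $K$ is compact and all $\tau_j$ are continuous. Choose $\xi^*\in K$ such that every neighborhood of it meets $K$ in positive area. Rotate the coordinates so that no $\Lambda_j(\xi^*)$ is parallel to the $\xi_1$-axis.

For $j\le k$ and $t$ in a small closed interval $I_j$ around $\tau_j(\xi^*)$, the line $\{z(t,\cdot)=b_{i_j}\}$ has the form $\xi_1=p_j(t)+q_j(t)\xi_2$, with $p_j,q_j$ absolutely continuous. Distinct lines through $\xi^*$ have distinct slopes, so we can take the intervals so small that the compact sets $q_j(I_j)$ are disjoint. Intersecting $K$ with a small closed disc about $\xi^*$, we obtain $\tau_j(K)\subset I_j$ and
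\begin{equation}\label{eq:leaf}
\xi_1=p_j(\tau_j(\xi))+q_j(\tau_j(\xi))\,\xi_2\qquad(\xi\in K,\ 1\le j\le k).
\end{equation}
Define
\[
v_0(\xi):=\xi_2,\qquad v_j(\xi):=\int_{\min I_j}^{\tau_j(\xi)}\bigl(1+|p_j'|+|q_j'|\bigr)\,dt\quad(1\le j\le k).
\]
Then $\tau_j$, $p_j(\tau_j)$ and $q_j(\tau_j)$ are Lipschitz functions of $v_j$. By \eqref{eq:leaf}, $\xi$ is a Lipschitz function of $(v_0,v_j)$. It is also a Lipschitz function of $(v_i,v_j)$ for distinct $i,j\ge1$, because
\[
\xi_2=\frac{p_j(\tau_j)-p_i(\tau_i)}{q_i(\tau_i)-q_j(\tau_j)}
\]
and the denominator is bounded away from zero. A Lipschitz map between subsets of the plane increases area by at most a constant factor. Hence \eqref{eq:joint} holds.

Every index $j'\le J$ has $\Lambda_{j'}=\Lambda_j$ for some $j\le k$. By \eqref{eq:line}, $\tau_{j'}$ is constant on the level sets of $v_j$. As $K$ is compact, it is a continuous function of $v_j$. Substitute \eqref{eq:leaf} with this $j$ into the $j'$-th term of \eqref{eq:rep}, and with $j=1$ into $\Pi$. This shows that every $H\in S$ has the form \eqref{eq:super} on $K$. Lemma~\ref{lem:super} now contradicts \eqref{eq:hered}.
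\end{proof}

\subsubsection{Proof of Theorem \ref{thm:res}}

\begin{proof}
Constants in this proof depend only on $n$ and $s$.

(i) Let $M\ge M_0(n)$ and apply Lemma~\ref{lem:linear}, with $q$ to be chosen below. There is $\eta_0=\eta_0(n,s)\in(0,1]$ such that the functions
\[
F_\epsilon:=\eta_0M^{-s}\sum_{j=1}^J\epsilon_j\varphi(M(\cdot-\xi_j)),\qquad\epsilon\in\{-1,1\}^J,
\]
belong to $\cH^s$. They satisfy $\cT F_\epsilon=\eta_0M^{-s}\epsilon$. Suppose that
\begin{equation}\label{eq:contra}
E_s(L,\kappa)<\eta_0M^{-s}/8 .
\end{equation}
Then there are $H_\epsilon\in S_{\rm res}(L,\kappa)$ with $\|H_\epsilon\|_{C(B)}\le2$ and $|\cT F_\epsilon-\cT H_\epsilon|_\infty\le\eta_0M^{-s}/4$. Take $q=\lceil C\log(LM)\rceil$, with $C$ so large that the error in Lemma~\ref{lem:linear}(ii) is also at most $\eta_0M^{-s}/4$. Each sign vector $\epsilon$ is then within $1/2$, in the maximum norm, of a sum of at most $k:=\lceil C\min\{L,\kappa M\}\rceil$ of the spaces $V_i$. There are at most $(CM^n)^k$ such sums, and each has dimension at most $Ckq^n$.

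A subspace $V$ is within $1/2$ of at most $4^{\dim V}$ sign vectors. Indeed, the approximating points of $V$ have norm at most $3/2$ and mutual distance at least $1$. The open balls in $V$ of radius $1/2$ about them are disjoint and lie in the ball of radius $2$, and we compare volumes. Therefore $2^J\le(CM^n)^k4^{Ckq^n}$, which gives
\begin{equation}\label{eq:count}
M^n\le C\min\{L,\kappa M\}\,(\log(LM))^n .
\end{equation}

Now put
\[
\mu:=\min\{L^{1/n},\kappa^{1/(n-1)}\},\qquad M:=\lceil C_2\,\mu\,(\log L)^{n/(n-1)}\rceil,
\]
with a large constant $C_2$. Then $M\ge\max\{\mu,M_0\}$, so $\min\{L,\kappa M\}\le\mu^{n-1}M$. Also $\log(LM)\le C\log C_2\cdot\log L$. Hence \eqref{eq:count} implies $C_2^{\,n-1}\le C(\log C_2)^n$, which is false for large $C_2$. Thus \eqref{eq:contra} fails for this $M$, and (i) follows.

(ii) As in \cite{AKM}, any sequence of pre-activations with $c^{(l)}\ne0$ is realized by \eqref{eq:res}. To see this, choose invertible matrices $P^{(l)}$ with $(P^{(l)})^\top a=c^{(l)}$ and vectors $u^{(l)}$ with $a\cdot u^{(l)}=d^{(l)}$. Put $P^{(0)}=I$, $u^{(0)}=0$, and
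\[
\beta^{(l)}:=P^{(l)}(P^{(l-1)})^{-1}-I,\qquad\gamma^{(l)}:=u^{(l)}-(I+\beta^{(l)})u^{(l-1)}.
\]
Then $x^{(l)}=P^{(l)}\xi+u^{(l)}$.

By \cite[Corollary 2.4]{YZ}, if $s<(n+3)/2$, every $F\in\cH^s$ is within $Ck^{-s/n}$ in $C(B)$ of a linear combination of $k$ ReLU neurons. After an arbitrarily small perturbation, none of the neurons has $c=0$. By Lemma~\ref{lem:path}(ii) they can be ordered into a ResNet with switching number at most $C_3k^{1-1/n}$. Take $k=\lfloor\min\{L,(\kappa/C_3)^{n/(n-1)}\}\rfloor$. If $k=0$, then $\kappa$ is bounded and $H=0$ suffices.

(iii) We use ridge polynomials, as in \cite{Maiorov,Petrushev}, and keep track of their size. Let $M\ge1$ be an integer. Multiply an extension of $F$ by a cutoff function and periodize it. By Jackson's theorem, $F$ is within $CM^{-s}$ on $B$ of a trigonometric polynomial with bounded coefficients and frequencies $\nu\in\mathbb Z^n$, $|\nu|\le M/10$. On $B$, each $e^{i\nu\cdot\xi}$ differs from its Taylor polynomial of degree $M$ by at most $e^{-M}$. Thus $F$ is within $CM^{-s}$ of a sum of at most $CM^n$ functions $p(w\cdot\xi)$, where $w\in\Sph$ and $p$ is a real polynomial of degree at most $M$ with $|p|\le C$ on $[-1,1]$.

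The polynomials of degree at most $M$ on $\Sph$ form a space of dimension $k\le CM^{n-1}$. Choose $w_1,\dots,w_k\in\Sph$ to maximize the absolute value of its interpolation determinant. By Cramer's rule the Lagrange functions satisfy $|\mathcal L_i|\le1$ on $\Sph$, and interpolation in $w$ gives
\[
p(w\cdot\xi)=\sum_{i=1}^k\mathcal L_i(w)\,p(w_i\cdot\xi).
\]
So $F$ is within $CM^{-s}$ of a function $\sum_{i\le k}p_i(w_i\cdot\xi)$ with $\deg p_i\le M$ and $|p_i|\le CM^n$ on $[-1,1]$. Markov's inequality gives $|p_i''|\le CM^{n+4}$. Replacing each $p_i$ by its piecewise linear interpolant on $\lceil M^{n+s+2}\rceil$ equal subintervals of $[-1,1]$ adds a total error of at most $CM^{-s}$.

Each interpolant is a combination of the functions $\sigma(\cdot-b)$, where $b$ runs over the knots and the point $-2$. List the neurons direction by direction, with $b$ increasing. This list does not depend on $F$, and its length is polynomial in $M$. Each input switches at most once within a direction and at most once between consecutive directions. The switching number is therefore at most $2k\le C_4M^{n-1}$. Take $M=\lfloor(\kappa/C_4)^{1/(n-1)}\rfloor$, and use $H=0$ if this is zero.
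\end{proof}

\subsubsection{Proof of Corollary \ref{cor:euler}}

\begin{proof}
Condition \eqref{eq:budget} gives $|x^{(l)}|\le(1+\Gamma)e^\Gamma$ for $\xi\in B$. The operator norm of $(I+\beta^{(l)})^{-1}$ is at most $\exp(2\|\beta^{(l)}\|)$, so $|c^{(l)}|\ge e^{-2\Gamma}|a|$. If $\xi\in B$ switches between the layers $l$ and $l+1$, then
\[
|z^{(l)}(\xi)|\le|z^{(l+1)}(\xi)-z^{(l)}(\xi)|\le|a|(1+\Gamma)e^\Gamma\bigl(\|\beta^{(l+1)}\|+|\gamma^{(l+1)}|\bigr).
\]
Such inputs lie in a slab, and the widths of these slabs sum to at most $2\Gamma(1+\Gamma)e^{3\Gamma}$. The switching number is thus bounded in terms of $n$ and $\Gamma$. Theorem~\ref{thm:res}(i) gives $\varepsilon\ge C^{-1}(\log L)^{-sn/(n-1)}$, which is the claim.
\end{proof}

\section{Examples}\label{sec:ex}

We show that Theorem~\ref{thm:ode}(ii) fails if the assumption on the width, the integrability, the input dimension or the activation is dropped. Throughout, $D\subset\R^n$ is compact and $m$ is arbitrary. Since $\alpha_i$ acts only on $y_i$, density can be checked row by row. By concentrating a smooth $\alpha$ near a time $t\in(0,T)$, we see that the uniform closure of the outputs of a row contains $\sigma(z(t,\cdot))$.

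\subsection{One more hidden coordinate}

\begin{proposition}\label{prop:extra}
Let $\sigma$ be the ReLU, let $N=n+1$, and let every row of $A$ be $(0,\dots,0,1)$. There are smooth $\beta,\gamma$ on $[0,T]$ such that $S_{\beta,\gamma}(D)$ is dense in $C(D;\R^m)$.
\end{proposition}

\begin{proof}
Let $(c_j,d_j)$ be a dense sequence in $\R^{n+1}$. Choose nonzero smooth functions $\phi_j\ge0$ with disjoint supports in $(0,T)$, so small that $(c,d):=\sum_j\phi_j\,(c_j,d_j)$ converges in every $C^k$ norm. Keep $x_1,\dots,x_n$ constant, and let
\[
x_{n+1}'=c'(t)\cdot(x_1,\dots,x_n)+d'(t).
\]
Then $z(t,\xi)=c(t)\cdot\xi+d(t)$. By positive homogeneity, the closure of the outputs contains every $\sigma(c_j\cdot\xi+d_j)$. These functions span a dense subspace of $C(D)$ by \cite{Leshno}.
\end{proof}

\subsection{A barely non-integrable bias}

\begin{proposition}
Let $\sigma$ be the ReLU, let $N=n$, and suppose that $A$ has no zero row. Let $W:[0,T)\to(0,\infty)$ be any continuous function with $\int_0^TW\,dt=\infty$. There are $\beta$, smooth on $[0,T]$, and $\gamma$, smooth on $[0,T)$ with $|\gamma|\le W$, such that the outputs with $\alpha\in C_c^\infty((0,T);\R^m)$ are dense in $C(D;\R^m)$.
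\end{proposition}

\begin{proof}
Write $x(t)=P(t)\xi+u(t)$. We alternate two operations on consecutive intervals that exhaust $[0,T)$.

In the $j$-th \emph{turn}, $\gamma=0$ and $\beta=\phi(t)Q$. Here $\phi$ is a smooth bump of integral one, and the matrix $Q$ is so small that $\|\beta\|_{C^j}\le2^{-j}$ on this interval. These bounds make $\beta$ smooth at $T$. A turn replaces $P$ by $e^QP$, so for a given row it can move $c=P^\top a$ to any point of a nonempty open set.

In a \emph{sweep} for this row, $\beta=0$ and $\gamma=g(t)a$, with $g$ smooth and compactly supported. Then $c$ is constant. Since $\int_t^TW=\infty$ for every $t<T$, we can make $d$ run over any prescribed bounded interval before time $T$ while keeping $|\gamma|\le W$. If that interval is large enough, the closure of the outputs contains all piecewise linear functions of $c\cdot\xi$ on $D$, and hence all continuous functions of $c\cdot\xi$.

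The powers $(c\cdot\xi)^k$, with $c$ in any nonempty open set, span the homogeneous polynomials of degree $k$. So a turn followed by a sweep can always enlarge the span obtained so far, until it contains all of them. Treat the countably many pairs of a row and a degree in succession, and apply the Weierstrass theorem.
\end{proof}

For $n=1$ a single sweep suffices, and then $\gamma$ is smooth on $[0,T]$. Thus the assumption $n\ge2$ is also necessary.

\subsection{Analytic activation functions}

For the hyperbolic tangent, the sigmoid, the softplus and the Gaussian, the theorem of \cite{AKM} improves greatly. The proof combines the classical Taylor expansion argument \cite{Leshno,AP} with rationally independent exponents.

\begin{proposition}\label{prop:analytic}
Let $\sigma$ be real analytic on $\R$ and not a polynomial. Let $N=n$, and suppose that $A$ has no zero row. There are constant $\beta,\gamma$ of arbitrarily small norm such that $S_{\beta,\gamma}(D)$ is dense in $C(D;\R^m)$.
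\end{proposition}

\begin{proof}
Choose an invertible matrix $V$ such that $AV$ has no zero entry. Choose $\xi^*$ such that $\sigma^{(k)}(a\cdot\xi^*)\ne0$ for all rows $a^\top$ and all $k\ge0$; this excludes only countably many hyperplanes. Let $\lambda_1,\dots,\lambda_n>0$ be small and linearly independent over $\mathbb Q$, and put
\[
\beta:=-V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1},\qquad\gamma:=-\beta\xi^* .
\]
With $\eta:=V^{-1}(\xi-\xi^*)$, we have $z(t,\xi)=a\cdot\xi^*+\sum_i(V^\top a)_ie^{-\lambda_it}\eta_i$.

Suppose that a finite signed measure $\mu$ on $D$ annihilates the outputs of a row. The real analytic function $t\mapsto\int\sigma(z(t,\xi))\,d\mu(\xi)$ vanishes on $(0,T)$, and hence on $\R$. For large $t$ it equals the absolutely convergent series
\[
\sum_\nu\frac{\sigma^{(\nu_1+\dots+\nu_n)}(a\cdot\xi^*)}{\nu!}\,(V^\top a)^\nu\,e^{-(\nu\cdot\lambda)t}\int\eta^\nu\,d\mu
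\]
over all multi-indices $\nu$. The exponents $\nu\cdot\lambda$ are distinct and tend to infinity, so every coefficient is zero. All moments of $\mu$ therefore vanish, and $\mu=0$. The Hahn--Banach theorem gives the density.
\end{proof}

\section{Conclusion}\label{sec:concl}

For non-polynomial analytic activations, the UAP of \cite{AKM} survives when the hidden dynamics are frozen, constant and arbitrarily slow. For ReLU and $n\ge2$ it survives no integrable freezing at the original width. For the ReLU ResNet, the depth and the switching number determine the approximation rate up to logarithms when $s<(n+3)/2$, however large the weights are.

We have not removed the factor $(\log L)^{-sn/(n-1)}$ from Theorem~\ref{thm:res}(i), and Remark~\ref{rem:power} shows that a better exponent in Lemma~\ref{lem:apriori} would not do so. For this reason one case between our two theorems remains open. It is whether ReLU ODENets of width $n+m$ can have the UAP when $\beta,\gamma$ depend on the target but stay in a bounded subset of $L^1$. We expect that they cannot. Corollary~\ref{cor:euler} shows that the corresponding ResNets would in any case need a depth exponential in a power of $1/\varepsilon$.

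\begin{thebibliography}{99}

\bibitem{AKM}
Y.~Aizawa, M.~Kimura, and K.~Matsui.
Universal approximation properties for an ODENet and a ResNet: Mathematical analysis and numerical experiments.
arXiv:2101.10229, 2021.

\bibitem{AP}
J.-G. Attali and G.~Pag\`es.
Approximations of functions by a multilayer perceptron: a new approach.
\emph{Neural Networks}, 10(6):1069--1081, 1997.

\bibitem{BEG}
J.~Berner, D.~Elbr\"achter, and P.~Grohs.
How degenerate is the parametrization of neural networks with the ReLU activation function?
arXiv:1905.09803, 2019.

\bibitem{BF}
L.~Breiman and J.H. Friedman.
Estimating optimal transformations for multiple regression and correlation.
\emph{Journal of the American Statistical Association}, 80:580--598, 1985.

\bibitem{CW}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension.
\emph{Discrete \& Computational Geometry}, 4:467--489, 1989.

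\bibitem{Chen}
R.T.Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.K. Duvenaud.
Neural ordinary differential equations.
In \emph{Advances in Neural Information Processing Systems}, volume~31, 2018.

\bibitem{CLLS}
J.~Cheng, Q.~Li, T.~Lin, and Z.~Shen.
Deep learning and the rate of approximation by flows.
arXiv:2603.15363, 2026.

\bibitem{CLT}
C.~Cuchiero, M.~Larsson, and J.~Teichmann.
Deep neural networks, generic universal interpolation, and controlled ODEs.
arXiv:1908.07838, 2019.

\bibitem{Fridman}
B.L. Fridman.
An improvement in the smoothness of the functions in A.~N. Kolmogorov's theorem on superpositions.
\emph{Doklady Akademii Nauk SSSR}, 177:1019--1022, 1967.

\bibitem{GSSV}
P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender.
On best approximation by multivariate ridge functions with applications to generalized translation networks.
arXiv:2412.08453, 2024.

\bibitem{He}
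K.~He, X.~Zhang, S.~Ren, and J.~Sun.
Deep residual learning for image recognition.
In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, pages 770--778, 2016.

\bibitem{JK}
A.~Jentzen and T.~Kr\"oger.
On bounds for norms of reparameterized ReLU artificial neural network parameters: sums of fractional powers of the Lipschitz norm control the network parameter vector.
arXiv:2206.13646, 2022.

\bibitem{KL}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{Proceedings of the 33rd Conference on Learning Theory}, pages 2306--2327, 2020.

\bibitem{KMM}
M.~Kimura, K.~Matsui, and Y.~Mizuno.
Universal approximation property of ODENet and ResNet with a single activation function.
arXiv:2410.16709, 2024.

\bibitem{Leshno}
M.~Leshno, V.Y. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
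\emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem{Maiorov}
V.E. Maiorov.
On best approximation by ridge functions.
\emph{Journal of Approximation Theory}, 99:68--94, 1999.

\bibitem{Petrushev}
P.P. Petrushev.
Approximation by ridge functions and neural networks.
\emph{SIAM Journal on Mathematical Analysis}, 30:155--189, 1998.

\bibitem{Siegel}
J.W. Siegel.
Optimal approximation of zonoids and uniform approximation by shallow neural networks.
arXiv:2307.15285, 2023.

\bibitem{VH}
A.G. Vitushkin and G.M. Henkin.
Linear superpositions of functions.
\emph{Russian Mathematical Surveys}, 22(1):77--125, 1967.

\bibitem{YZ}
Y.~Yang and D.-X. Zhou.
Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression.
arXiv:2304.01561, 2023.

\end{thebibliography}

\end{document}
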